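# Optimal randomized estimation of arbitrary high-order derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized estimators of high-order differential operators in high dimensions usually average independent samples, so their error after $N$ function evaluations is of order $N^{-1/2}$. We determine the best possible rate. For every operator of order $p\ge2$, we construct an explicit estimator whose root-mean-square error is $\mathcal O(N^{-p/(2p-2)})$ times the Frobenius norms of the coefficient and derivative tensors. The constant is independent of the dimension, so $\mathcal O(\varepsilon^{-2+2/p})$ evaluations give accuracy $\varepsilon$. No algorithm does better for all operators, even with adaptively chosen complex points, exact values and exact gradients. If the function is only known to be bounded and analytic on a ball, the optimal exponent is $1$ for $p=2$, $3/4$ for $p=3$, and $1/2$ for every $p\ge4$. For polyharmonic operators, we obtain matching bounds in both $N$ and the dimension.

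## 1. Introduction

Physics-informed neural networks (PINNs) [18] apply a differential operator to a network at every collocation point. An operator of order $p$ in $d$ variables involves up to $d^p$ partial derivatives, which makes exact evaluation expensive for high-order and high-dimensional equations.

Randomization reduces this cost. Available methods sample coordinates [9], use Hutchinson's trace estimator [8], propagate random Taylor jets [19], or apply Stein's identity to a smoothed network [7]. Fang, Wang, Zeng and Zhou [5] recently introduced the Rotationally Symmetric Stein Estimator (RSSE). By averaging over a circle of complex step sizes, it makes the bias negligible while keeping the variance bounded, for every locally bounded analytic function and every order.

What remains is the sampling error. All these estimators converge at the Monte Carlo rate $N^{-1/2}$, and the constant of the RSSE can grow with $d$. Faster dimension-free rates are known for matrices. Hutch++ [14] estimates the trace of a positive semidefinite matrix with relative error $\mathcal O(1/N)$ from $N$ matrix–vector products. Hutch# [3] achieves this rate nonadaptively for the Frobenius norm, and two-sided products also accelerate matrix learning [1]. For tensors of higher order, the estimators in [2, 4] again average independent samples. We know of no faster dimension-free rate for general operators of order $p\ge3$, and of no lower bound that excludes one.

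We determine the optimal exponent in every order. The worst-case relative errors over all operators and dimensions are as follows.

| Order | Derivative tensor bounded in Frobenius norm | Function bounded and analytic, as in [5] |
|---|---|---|
| $p=2$ | $N^{-1}$ | $N^{-1}$ |
| $p=3$ | $N^{-3/4}$ | $N^{-3/4}$, up to logarithms |
| $p\ge4$ | $N^{-p/(2p-2)}$ | $N^{-1/2}$, up to logarithms |

- **Faster convergence in every order.** A nested Stein estimator attains the rates in the middle column (Theorem 4.1). It also estimates the Frobenius norm of a tensor with the optimal number of tensor–vector products (Corollary 4.5).
- **Optimality.** Matching lower bounds hold for all adaptive randomized algorithms (Theorem 4.2). If the evaluation points do not depend on the operator, as in the RSSE, the rate $N^{-1/2}$ cannot be improved (Proposition 4.6).
- **A threshold at order four.** Under the assumption of [5] alone, the Monte Carlo exponent can be improved exactly when $p\le3$ (Theorem 4.7).
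- **Polyharmonic operators.** For $\Delta^k$, the leading operator in the PDE experiments of [5], we obtain sharp errors in terms of $N$ and $d$ (Theorem 5.1).

Section 2 fixes notation and recalls rotational averaging. Section 3 constructs the estimator, and Section 4 proves the general upper and lower bounds. Section 5 treats polyharmonic operators, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notation

Let $[p]:=\{1,\dots,p\}$ and $\mathcal T_p:=(\mathbb R^d)^{\otimes p}$. Let $\mathcal S_p$ be the subspace of symmetric tensors and $\operatorname{Sym}$ the orthogonal projection onto it. The Euclidean inner product and norm on $\mathcal T_p$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$. Constants in $\lesssim$, $\asymp$ and $\mathcal O$, as well as $c,C>0$, depend only on $p$.

The rank of a tensor is the least number of products $v_1\otimes\cdots\otimes v_p$ that sum to it. Set
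$$\|T\|_{\rm op}:=\max_{|v_1|=\cdots=|v_p|=1}\langle T,v_1\otimes\cdots\otimes v_p\rangle .$$
The dual norm is denoted by $\|\cdot\|_*$. Its unit ball is the convex hull of the products of unit vectors. Each of the $d^{p-1}$ fibers of $T$ has length at most $\|T\|_{\rm op}$, so duality gives
$$\|A\|_*\le d^{(p-1)/2}\|A\|_F. \tag{2.1}$$
If $X$ is a tensor on the modes $S\subset[p]$, then $T[X]$ is the contraction of $T$ with $X$ along those modes.

Throughout, $\xi\sim\mathcal N(0,I_d)$. A *sketch of size $K$* is a matrix $G=K^{-1}\sum_{a=1}^K\xi_a\xi_a^\top$ formed from independent copies of $\xi$. For every matrix $M$ of compatible size, the Gaussian fourth moment formula gives
$$\mathbb EG=I,\qquad \mathbb E\langle G-I,M\rangle^2\le\frac2K\|M\|_F^2,\qquad \mathbb E|M\xi|^4\le3\|M\|_F^4. \tag{2.2}$$
A standard Gaussian element $Z$ of $\mathcal S_p$ satisfies
$$\mathbb E\|Z\|_F^2\le d^p,\qquad \mathbb E\|Z\|_{\rm op}\lesssim\sqrt d. \tag{2.3}$$
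Indeed, a $1/(2p)$-net of the sphere bounds $\|Z\|_{\rm op}$ by twice the maximum modulus of at most $(1+4p)^{pd}$ Gaussians of variance at most one.

### 2.2. Operators and function classes

By translation and scaling, we estimate derivatives at the origin and work on $\mathbb B:=\{z\in\mathbb C^d:|z|<1\}$. Put $T_u:=D^pu(0)/p!\in\mathcal S_p$. Every homogeneous operator of order $p$, evaluated at the origin, has the form
$$L_Au:=\langle A,T_u\rangle,\qquad A\in\mathcal S_p.$$
We consider the classes
$$\mathcal H:=\{u\text{ analytic on }\mathbb B,\ \text{real on }\mathbb B\cap\mathbb R^d,\ |u|\le1\},\qquad \mathcal F:=\{u\in\mathcal H:\|T_u\|_F\le1\}.$$
The class $\mathcal H$ is the normalized form of the assumption in [5].

For $T\in\mathcal S_p$, let $u_T(z):=\sum T_{i_1\dots i_p}z_{i_1}\cdots z_{i_p}$. Then $T_{u_T}=T$ and
$$\sup_{\mathbb B}|u_T|\le\min\{\|T\|_F,\ 2^p\|T\|_{\rm op}\}. \tag{2.4}$$
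The polarization identity reads
$$\langle T,v_1\otimes\cdots\otimes v_p\rangle=\frac{p^p}{2^pp!}\sum_{\eta\in\{\pm1\}^p}\eta_1\cdots\eta_p\,u_T(w_\eta),\qquad w_\eta:=\frac1p\sum_{j=1}^p\eta_jv_j. \tag{2.5}$$
With Cauchy's estimate, it gives $\|T_u\|_{\rm op}\le p^p/p!$ on $\mathcal H$. Write $\|L_A\|_{\mathcal K}:=\sup_{u\in\mathcal K}|L_Au|$. Since $\operatorname{Sym}$ does not increase $\|\cdot\|_{\rm op}$, we conclude that
$$\|L_A\|_{\mathcal F}=\|A\|_F,\qquad \|L_A\|_{\mathcal H}\asymp\|A\|_*. \tag{2.6}$$

### 2.3. Rotational averaging

We use the roots-of-unity filter of [12, 5] to turn rank-one contractions into function values.

**Lemma 2.1.** *Let $u\in\mathcal H$, $n>p$, $0<\sigma<1$ and $\sigma_l:=\sigma e^{2\pi \mathrm il/n}$. For unit vectors $v_1,\dots,v_p$, the quantity*
$$\frac{p^p}{2^pp!}\sum_{\eta\in\{\pm1\}^p}\eta_1\cdots\eta_p\,\frac1n\sum_{l=1}^n\sigma_l^{-p}u(\sigma_lw_\eta)$$
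*differs from $\langle T_u,v_1\otimes\cdots\otimes v_p\rangle$ by at most $(p^p/p!)\,\sigma^n/(1-\sigma^n)$.*

*Proof.* The Taylor coefficients $\alpha_m$ of $t\mapsto u(tw_\eta)$ have modulus at most one. The average over $l$ equals $\sum_{i\ge0}\alpha_{p+in}\sigma^{in}$, and $\alpha_p=\langle T_u,w_\eta^{\otimes p}\rangle$. Now apply (2.5). ∎

Suppose that a random tensor $Q$ is a sum of at most $R$ rank-one tensors with square-integrable norms. Taking $n=p+1$, we obtain $\langle Q,T_u\rangle$ from
$$N=2^p(p+1)R \tag{2.7}$$
evaluations. The root-mean-square error of this step tends to zero with $\sigma$, uniformly on $\mathcal H$. For upper bounds it therefore suffices to construct $Q$ of small rank with $\mathbb E\langle Q-A,T_u\rangle^2$ small. All tensors constructed below have the required integrability.

## 3. Method

In this section $A,T\in\mathcal T_p$ need not be symmetric. We first derive an expansion with a small remainder and then reduce the rank of its terms.

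### 3.1. Basic expansion

Let $G_j=K^{-1}\sum_a\xi^j_a(\xi^j_a)^\top$, $j\in[p]$, be independent sketches, with $G_j$ acting on mode $j$. For $S\subset[p]$ and $\mathbf a\in[K]^S$, put
$$G_S:=\prod_{j\in S}G_j,\qquad \xi_{\mathbf a}:=\bigotimes_{j\in S}\xi^j_{a_j}.$$
With each factor placed in its own modes,
$$G_SA=K^{-|S|}\sum_{\mathbf a\in[K]^S}\xi_{\mathbf a}\otimes A[\xi_{\mathbf a}]. \tag{3.1}$$
This is the Stein estimator of $A$ in the modes $S$. Inclusion–exclusion gives
$$\sum_{\emptyset\ne S\subset[p]}(-1)^{|S|+1}G_SA=A-\prod_{j=1}^p(I-G_j)A. \tag{3.2}$$
The left side is a Boolean sum in the sense of Gordon [6]. The remainder contains $p$ independent centered factors, so its pairing with $T$ has variance $\mathcal O(K^{-p})\|A\|_F^2\|T\|_F^2$.

The term $G_{[p]}A$ has rank at most $K^{p-1}$, because
$$G_{[p]}A=K^{-(p-1)}\sum_{\mathbf a\in[K]^{[p-1]}}\xi_{\mathbf a}\otimes G_pA[\xi_{\mathbf a}]. \tag{3.3}$$
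For $p\ge3$, however, the terms with $|S|\le p-2$ contain slices $A[\xi_{\mathbf a}]$ whose rank grows with $d$.

### 3.2. The nested Stein estimator

We replace each slice by an independent estimator of lower order, using the same $K$. Set $Q_1(A):=A$, and for $p\ge2$ define
$$Q_p(A):=(-1)^{p+1}G_{[p]}A+\sum_{\emptyset\ne S\subsetneq[p]}\frac{(-1)^{|S|+1}}{K^{|S|}}\sum_{\mathbf a\in[K]^S}\xi_{\mathbf a}\otimes Q^{S,\mathbf a}_{p-|S|}\big(A[\xi_{\mathbf a}]\big). \tag{3.4}$$
Each $Q^{S,\mathbf a}_{p-|S|}$ is a copy of $Q_{p-|S|}$ built from fresh Gaussian vectors. The *nested Stein estimator* of $L_Au$ is $\langle Q_p(A),T_u\rangle$, evaluated by Lemma 2.1.

All terms in (3.4) are balanced. A set $S$ of size $s$ produces $K^s$ slices, each estimated with rank of order $K^{p-s-1}$ and variance at most of order $K^{-(p-s)}$. Their errors are conditionally independent. The average therefore has rank of order $K^{p-1}$ and variance at most of order $K^{-p}$, whatever $s$ is.

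**Remark 3.1 (The matrix case).** For $p=2$, (3.4) is $G_1A+AG_2-G_1AG_2$, and no nesting occurs. Nonadaptive two-sided Gaussian sketching with error $\mathcal O(1/K)$ for $\|A\|_F^2$ is due to Chen, Halikias, Musco and Persson [3]. We claim no novelty for that case.

**Remark 3.2 (Access to the operator).** Unrolling (3.4) and (3.3) gives $\mathcal O(K^{p-1})$ rank-one terms. In each, $p-1$ factors are Gaussian vectors. The remaining factor is the contraction of $A$ with those vectors, possibly multiplied by one sketch. The estimator thus needs $\mathcal O(K^{p-1})$ tensor–vector products with $A$ and $\mathcal O(dK^p)$ further arithmetic operations. It never decomposes $A$.

### 3.3. Applications to PINNs

At a collocation point, the estimator is applied to each homogeneous part of the operator, with the coefficients frozen at that point. As in [5], the product of two independent residual estimates is unbiased for the squared residual in the limit $\sigma\to0$. The estimator is linear in $u$, so its variance bound also applies to each parameter derivative $\partial_{\theta_i}u_\theta$. Analyticity enters only through Lemma 2.1. For a $C^p$ network, the rank-one contractions can be computed by Taylor-mode differentiation [19] instead.

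## 4. Theoretical properties

An algorithm with budget $N$ evaluates $u$ at no more than $N$ points of $\mathbb B$ and returns a number $Y(u)$. The points and the output are arbitrary measurable functions of $A$, a random seed and the previous answers. For $\mathcal K\in\{\mathcal F,\mathcal H\}$, define the minimal relative errors
$$e_N(A,\mathcal K):=\inf_Y\sup_{u\in\mathcal K}\frac{(\mathbb E|Y(u)-L_Au|^2)^{1/2}}{\|L_A\|_{\mathcal K}},\qquad e_N(\mathcal K):=\sup_{d\ge1}\ \sup_{0\ne A\in\mathcal S_p}e_N(A,\mathcal K).$$
The zero estimator gives $e_N\le1$, so upper bounds for $e_N(\mathcal K)$ need only be proved for large $N$.

### 4.1. The variance bound

Let $b_1:=1$, $c_1:=0$, and
$$b_p:=1+\sum_{s=1}^{p-1}\binom psb_{p-s},\qquad c_p:=2^p+\sum_{s=1}^{p-1}\binom ps3^sc_{p-s}.$$
For $p=2,3,4$, these are $b_p=3,13,75$ and $c_p=4,44,760$.

**Theorem 4.1.** *For all $p,d,K\ge1$ and $A,T\in\mathcal T_p$, the tensor $Q_p(A)$ has rank at most $b_pK^{p-1}$, and*
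$$\mathbb E\,Q_p(A)=A,\qquad \operatorname{Var}\langle Q_p(A),T\rangle\le c_pK^{-p}\|A\|_F^2\|T\|_F^2.$$

*Proof.* We use induction on $p$, the case $p=1$ being trivial. Normalize $\|A\|_F=\|T\|_F=1$. Let $\mathcal G$ be the $\sigma$-field generated by the outer vectors $\xi_a^j$ in (3.4).

*(i) Rank and mean.* By (3.3) and induction, the rank is at most
$$K^{p-1}+\sum_{s=1}^{p-1}\binom psK^s\,b_{p-s}K^{p-s-1}=b_pK^{p-1}.$$
The inner estimators are unbiased. Hence (3.1) and (3.2) give
$$\mathbb E[Q_p(A)\mid\mathcal G]=A-\prod_{j=1}^p(I-G_j)A.$$
The product has mean zero, so $\mathbb EQ_p(A)=A$.

*(ii) Variance of the conditional mean.* View $I-G_j$ as a random vector in $\mathbb R^{d\times d}$. By (2.2), its second moment operator has norm at most $2/K$. By independence, the second moment operator of $\bigotimes_j(I-G_j)$ is the tensor product of these operators, and has norm at most $(2/K)^p$. Moreover,
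$$\Big\langle\prod_j(I-G_j)A,\,T\Big\rangle=\Big\langle\bigotimes_j(I-G_j),\,X\Big\rangle,\qquad X_{(i_1,l_1),\dots,(i_p,l_p)}:=T_{i_1\dots i_p}A_{l_1\dots l_p}.$$
Since $\|X\|_F=1$, the variance of $\mathbb E[\langle Q_p(A),T\rangle\mid\mathcal G]$ is at most $2^pK^{-p}$.

*(iii) Conditional variance.* Given $\mathcal G$, the inner estimators are independent. Since $\langle\xi_{\mathbf a}\otimes B,T\rangle=\langle B,T[\xi_{\mathbf a}]\rangle$, induction gives
$$\operatorname{Var}\big[\langle Q_p(A),T\rangle\mid\mathcal G\big]\le\sum_{\emptyset\ne S\subsetneq[p]}K^{-2|S|}\sum_{\mathbf a\in[K]^S}\frac{c_{p-|S|}}{K^{p-|S|}}\|A[\xi_{\mathbf a}]\|_F^2\,\|T[\xi_{\mathbf a}]\|_F^2.$$
Applying the last bound in (2.2) one mode at a time yields $\mathbb E\|A[\xi_{\mathbf a}]\|_F^4\le3^{|S|}$, and likewise for $T$. By the Cauchy–Schwarz inequality, the expected conditional variance is at most
$$K^{-p}\sum_{s=1}^{p-1}\binom ps3^sc_{p-s}.$$
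Adding the bound from (ii) completes the induction. ∎

### 4.2. Optimality

The following theorem is our main result.

**Theorem 4.2.** *For every $p\ge2$ and $N\ge1$,*
$$e_N(\mathcal F)\asymp N^{-p/(2p-2)}.$$
*The nested Stein estimator attains the upper bound. The lower bound holds in every dimension $d\ge CN^{1/(p-1)}$, even if each evaluation also returns $\nabla u$.*

The restriction on $d$ is necessary. Every tensor has rank at most $d^{p-1}$, so the minimal error vanishes for $N\ge2^p(p+1)d^{p-1}$.

The lower bound uses two lemmas. Put
$$N':=p(p+1)N,\qquad \mathcal W:=\Big\{\sum_{l=1}^{N'}\lambda_lx_l^{\otimes p}:\ \lambda_l\in\mathbb R,\ x_l\in\mathbb R^d\Big\}.$$
The first lemma adapts the classical average-case argument of information-based complexity [20].

**Lemma 4.3.** *Let $T$ be a centered Gaussian element of $\mathcal S_p$ with $\mathbb P(u_T\in\mathcal K)\ge3/4$. Then*
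$$e_N(A,\mathcal K)\,\|L_A\|_{\mathcal K}\ge\frac\delta4,\qquad\text{where }\ \delta^2:=\inf_{Q\in\mathcal W}\mathbb E\langle A-Q,T\rangle^2.$$
*This remains true if evaluations also return gradients.*

*Proof.* Let $z=x+\mathrm iy$. The map $t\mapsto\nabla u_T(x+ty)$ is a polynomial of degree at most $p-1$, and $u_T(z)=z^\top\nabla u_T(z)/p$. Thus $p$ gradients at real points determine both $u_T(z)$ and $\nabla u_T(z)$. We may therefore assume that the algorithm observes $\nabla u_T$ at $pN$ adaptively chosen points $x_l\in\mathbb R^d$.

Fix the seed. Each answer is a linear function of $T$ selected by the earlier answers. By induction on the number of queries, the law of $T$ given the answers is the Gaussian law obtained by treating the realized points as fixed. The conditional variance of $\langle A,T\rangle$ is therefore
$$\min_{y_l\in\mathbb R^d}\mathbb E\Big(\langle A,T\rangle-\sum_{l=1}^{pN}y_l^\top\nabla u_T(x_l)\Big)^2,$$
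with the $x_l$ held fixed in the expectation. By polynomial interpolation, $y^\top\nabla u_T(x)$ is a fixed linear combination of $u_T(x+ty)$, $t=0,\dots,p$. The sum over $l$ thus equals $\langle Q,T\rangle$ for some $Q\in\mathcal W$, and the conditional variance is at least $\delta^2$.

A standard Gaussian gives mass less than $0.4$ to any interval of length one. Hence the error is at least $\delta/2$ with probability at least $0.6$. With probability at least $0.35$, this happens and $u_T\in\mathcal K$. Averaging over the seed shows that the worst-case mean square error is at least $0.35\,\delta^2/4\ge\delta^2/16$. ∎

The set $\mathcal W$ places no bound on the coefficients $\lambda_l$. We handle this by counting sign patterns, as Maiorov [13] did for ridge functions. Warren's theorem [22] states that $M$ real polynomials of degree at most $\kappa$ in $m\le M$ variables attain at most $(4e\kappa M/m)^m$ sign vectors in $\{\pm1\}^M$.

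**Lemma 4.4.** *There is $\gamma=\gamma(p)\in(0,1)$ with the following property. If $N'(d+1)\le\gamma\binom dp$, then some $A\in\mathcal S_p$ satisfies $\|A\|_F=1$ and $\|A-Q\|_F\ge1/2$ for all $Q\in\mathcal W$.*

*Proof.* Let $M:=\binom dp$. The entries $Q_{i_1\dots i_p}$ with $i_1<\dots<i_p$ are $M$ nonzero polynomials of degree $p+1$ in $N'(d+1)\le\gamma M$ variables. They attain at most $(4e(p+1)/\gamma)^{\gamma M}$ sign vectors. Choose $\gamma$ so that this is less than $e^{M/8}$.

By Hoeffding's inequality, a uniform sign vector differs from a given one in at most $M/4$ places with probability at most $e^{-M/8}$. Some sign vector therefore differs from every attained one in more than $M/4$ places.

Let $A$ be the symmetric tensor with these signs and modulus $(p!M)^{-1/2}$ at distinct indices, and zero elsewhere. Each sign disagreement contributes at least $1/M$ to $\|A-Q\|_F^2$. This proves the claim when none of the $M$ entries of $Q$ vanishes. Such parameters are dense, so the general case follows by continuity. ∎

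*Proof of Theorem 4.2.* For the upper bound, take the largest $K$ with $2^p(p+1)b_pK^{p-1}\le N$. Theorem 4.1, (2.6) and (2.7) give
$$e_N(\mathcal F)\le c_p^{1/2}K^{-p/2}\lesssim N^{-p/(2p-2)}.$$

For the lower bound, take the least $d$ allowed by Lemma 4.4, so that $d\asymp N^{1/(p-1)}$, and take the corresponding $A$. Let $T:=Z/(2d^{p/2})$. By (2.3), (2.4) and Markov's inequality, $u_T\in\mathcal F$ with probability at least $3/4$. Lemma 4.3 applies with
$$\delta=\inf_{Q\in\mathcal W}\frac{\|A-Q\|_F}{2d^{p/2}}\ge\frac1{4d^{p/2}}\gtrsim N^{-p/(2p-2)}.$$
In larger dimensions, use the same operator and functions in the first $d$ variables. ∎

The hard functions are homogeneous polynomials. By (2.5), the lower bound therefore also covers methods that evaluate $N$ mixed directional derivatives of order $p$ exactly.

The estimator also applies to the nonlinear quantity $\|D^pu\|_F^2$. Here a tensor–vector product is a contraction with $p-1$ vectors in any $p-1$ modes.

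**Corollary 4.5.** *Let $p\ge2$. Uniformly in $d$, estimating $\|T\|_F^2$ for every $T\in\mathcal T_p$ to relative error $\varepsilon$ with probability $2/3$ takes $\Theta(\varepsilon^{-2+2/p})$ tensor–vector products. The upper bound is nonadaptive, and the lower bound allows adaptivity.*

*Proof.* Use $\langle Q_p(T),T\rangle$ with $K=\lceil(3c_p/\varepsilon^2)^{1/p}\rceil$. By Remark 3.2, it requires only $\mathcal O(K^{p-1})$ products with Gaussian vectors. Theorem 4.1 and Chebyshev's inequality give the accuracy.

Conversely, let $\varepsilon$ be small, and let $T$ be standard Gaussian in $\mathcal T_p$ with $d=\lfloor(c/\varepsilon)^{2/p}\rfloor$. At most $d^{p-1}/2$ products reveal at most $d^p/2$ linear measurements. Given these, $\|T\|_F^2$ is a known number plus a $\chi^2$ variable with at least $d^p/2$ degrees of freedom, whose density is $\mathcal O(d^{-p/2})$. Also $\mathbb P(\|T\|_F^2>4d^p)\le1/4$. The success probability is thus at most $1/4+\mathcal O(\varepsilon d^{p/2})$, which is below $2/3$ for small $c$. ∎

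Each rank-one term of our estimator has one direction that depends on $A$. Some such dependence is necessary.

**Proposition 4.6.** *Suppose that $\dim\mathcal S_p\ge4N$. If an algorithm uses $N$ function values at points chosen without reference to $A$, then its relative error on $\mathcal F$ is at least $cN^{-1/2}$ for some $A$.*

*Proof.* Take orthonormal $A_1,\dots,A_{4N}\in\mathcal S_p$. Let $T:=\tau\sum_ig_iA_i$ with independent standard Gaussians $g_i$ and $\tau^2=1/(40N)$. Then $u_T\in\mathcal F$ with probability at least $0.9$.

The answers comprise at most $2N$ real linear measurements. Given them, the covariance of $(g_i)$ is a projection of rank at least $2N$, so at least one third of its diagonal entries are at least $1/4$. For a uniformly chosen $i$, the error in $\langle A_i,T\rangle$ is therefore at least $\tau/4$ with probability at least $0.2$. With probability at least $0.1$, this happens and $u_T\in\mathcal F$. ∎

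### 4.3. Bounded analytic functions

We now drop the Frobenius bound and keep only the assumption of [5].

**Theorem 4.7.** *For $N\ge2$,*
$$\begin{aligned}
&e_N(\mathcal H)\asymp N^{-1} &&\text{if }p=2,\\
N^{-3/4}\lesssim\ &e_N(\mathcal H)\lesssim N^{-3/4}(\log N)^{5/4} &&\text{if }p=3,\\
(N\log N)^{-1/2}\lesssim\ &e_N(\mathcal H)\lesssim N^{-1/2} &&\text{if }p\ge4.
\end{aligned}$$

*Proof.* For the upper bounds, Section 2.2 allows us to assume $\|A\|_*\le1$ and $\|T\|_{\rm op}\le1$. Then $A=\mathbb EX$ for a random product $X$ of unit vectors. Following Maurey's sampling argument [17], let $\bar A_m$ be the mean of the first $m$ terms of an independent sequence $X_1,X_2,\dots$ of copies of $X$. Then
$$\mathbb E\langle\bar A_m-A,T\rangle^2\le\frac1m,\qquad \mathbb E\|\bar A_m-A\|_F^2\le\frac1m. \tag{4.1}$$

*(i) Upper bounds for $p\ne3$.* For $p\ge4$, use the first inequality in (4.1). For $p=2$, let $G$ be an independent sketch of size $R$, and put $Q:=\bar A_R+G(A-\bar A_R)$. This matrix has rank at most $2R$, and (2.2) gives
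$$\mathbb E\langle Q-A,T\rangle^2\le\frac2R\,\mathbb E\|T(A-\bar A_R)^\top\|_F^2\le\frac2{R^2}.$$

*(ii) Upper bound for $p=3$.* Write $X_i=x_i\otimes y_i\otimes z_i$ and let $R=4^h$. The tensor $\bar A_{R^{3/2}}$ is the sum of $\bar A_R$ and the $h$ differences
$$B:=\bar A_m-\bar A_{m/2}=\frac1m\sum_{i=1}^m\theta_iX_i,\qquad m=2R,4R,\dots,R^{3/2}.$$
Here $\theta_i=\pm1$ and $\sum_i\theta_i=0$, so $\mathbb E\|B\|_F^2\le1/m$.

Fix $m$ and put $r:=m/\sqrt R$ and $s:=m/R$. Both $s$ and $R/r$ are integers. Let $P_1$ project onto the eigenspaces of $\mathbb E x_1x_1^\top$ with eigenvalues above $1/r$. Define $P_2$ and $P_3$ in the same way from $y_1$ and $z_1$. Each has rank at most $r$. With $P_j$ acting on mode $j$,
$$B=P_1B+P_1^\perp P_2B+P_1^\perp P_2^\perp P_3B+P_1^\perp P_2^\perp P_3^\perp B. \tag{4.2}$$
Given the $X_i$, we estimate each of the four terms without bias by a tensor of rank at most $R$.

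Up to the order of the modes, each of the first three terms has the form $\sum_if_i\otimes B_i$. There are at most $r$ orthonormal vectors $f_i$, and $\sum_i\|B_i\|_F^2\le\|B\|_F^2$. Replace each matrix $B_i$ by $G^{(i)}B_i$, using independent sketches of size $R/r$. Since $\|T[f_i]\|_{\rm op}\le1$, (2.2) bounds the expected conditional variance of the pairing with $T$ by
$$\frac{2r}R\,\mathbb E\|B\|_F^2\le2R^{-3/2}.$$

The last term in (4.2) is $m^{-1}\sum_i\theta_i\,x_i'\otimes y_i'\otimes z_i'$. The projected vectors $x_i',y_i',z_i'$ have length at most one and second moment matrices at most $I/r$. Split $[m]$ into $R$ fixed groups of size $s$. Replace the sum over each group $J$ by the single product
$$\Big(\sum_{i\in J}\theta_i\eta_ix_i'\Big)\otimes\Big(\sum_{j\in J}\eta_j'y_j'\Big)\otimes\Big(\sum_{l\in J}\eta_l\eta_l'z_l'\Big),$$
where $\eta_i,\eta_i'$ are independent uniform signs.

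The triple $(i,j,l)$ carries the character $\eta_i\eta_l\eta_j'\eta_l'$. This is constant exactly when $i=j=l$, which proves unbiasedness. A nonconstant character leaves at most two choices for $l$, and $l$ then determines $i$ and $j$. By orthogonality of characters, the conditional variance for one group is at most
$$2\sum_{i,j,l\in J\text{ not all equal}}\langle T,x_i'\otimes y_j'\otimes z_l'\rangle^2.$$
In each such triple, some index occurs exactly once. The vector with that index is independent of the other two, and contracting $T$ with those two gives a vector of length at most one. Each summand therefore has expectation at most $1/r$. The expected conditional variance for the last term in (4.2) is at most
$$\frac R{m^2}\cdot\frac{2s^3}r=2R^{-3/2}.$$

Use independent randomizations for all $4h$ terms and add $\bar A_R$. The resulting $Q$ has rank at most $(4h+1)R$ and conditional mean $\bar A_{R^{3/2}}$. By (4.1),
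$$\mathbb E\langle Q-A,T\rangle^2\le(8h+1)R^{-3/2}.$$
The largest $h$ permitted by (2.7) gives $R\asymp N/\log N$ and the stated bound.

*(iii) Lower bounds for $p=2,3$.* Take $d\asymp N^{1/(p-1)}$ and $A$ from Lemma 4.4, and put $T:=cZ/\sqrt d$. By (2.3) and (2.4), Lemma 4.3 applies to $\mathcal H$ for small $c$, with $\delta\gtrsim d^{-1/2}$. By (2.1) and (2.6), $\|L_A\|_{\mathcal H}\lesssim d^{(p-1)/2}$. Hence
$$e_N(A,\mathcal H)\gtrsim d^{-p/2}\asymp N^{-p/(2p-2)}.$$

*(iv) Lower bound for $p\ge4$.* Let $m:=2N'$ and $d:=m+1$. With $\mathbf e_i$ the coordinate vectors, put
$$A:=\operatorname{Sym}\Big(\frac1m\sum_{i=1}^m\mathbf e_i^{\otimes4}\otimes\mathbf e_d^{\otimes(p-4)}\Big),$$
so that $\|A\|_*\le1$. Let $W$ be standard Gaussian in the space of symmetric $m\times m$ matrices, and define $T$ by
$$u_T(z):=\tau z_d^{p-4}\sum_{i,j=1}^mW_{ij}z_i^2z_j^2,\qquad \tau:=\frac c{\sqrt{\log m}}.$$
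On $\mathbb B$ we have $|u_T|\le\tau\max_{i,j}|W_{ij}|$. Thus $u_T\in\mathcal H$ with probability at least $3/4$ for small $c$.

With $\kappa:=\binom p4^{-1}m^{-1}$, we have $\langle A,T\rangle=\tau\langle\kappa I,W\rangle$. For $Q=\sum_l\lambda_lx_l^{\otimes p}\in\mathcal W$,
$$\langle Q,T\rangle=\tau\langle\widetilde Q,W\rangle,\qquad \widetilde Q:=\sum_l\lambda_lx_{l,d}^{p-4}\,v_lv_l^\top,\qquad v_l:=(x_{l,i}^2)_{i\le m}.$$
The symmetric matrix $\widetilde Q$ has rank at most $m/2$. Therefore $\delta^2\ge\tau^2\kappa^2m/2\gtrsim(N\log N)^{-1}$, and Lemma 4.3 completes the proof. ∎

For $p=4$, the hard operator in step (iv) is a multiple of $\sum_i\partial_i^4$.

## 5. Polyharmonic operators

A structured operator can be easier than the worst case. Let $p=2k$ and $J_k:=\operatorname{Sym}(I^{\otimes k})$, so that $L_{J_k}u=\Delta^ku(0)/p!$.

**Theorem 5.1.** *There are constants $0<c_0<1<C_0$, depending only on $k$, such that*
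$$\begin{aligned}
e_N(J_k,\mathcal H)&\asymp(Nd)^{-1/2} &&\text{if } C_0\le N\le c_0d^k,\\
e_N(J_k,\mathcal F)&\asymp(Nd^{\,j})^{-1/2} &&\text{if } C_0d^{\,j-1}\le N\le c_0d^{\,j},\quad j=1,\dots,k.
\end{aligned}$$
*Both errors vanish for $N\ge C_0d^k$.*

The upper bound on $\mathcal F$ uses randomized orthogonal arrays [16]; see [11] for their use in exact cubature with $\mathcal O(d^k)$ points. The lower bounds use a trace–rank inequality, as in [21].

*Proof.* Let $\zeta$ be uniform on the unit sphere of $\mathbb R^d$. Wick's formula gives $\mathbb E\xi^{\otimes 2k}=(2k-1)!!\,J_k$, and hence
$$J_k=a_k\,\mathbb E\zeta^{\otimes2k},\qquad a_k:=\frac{d(d+2)\cdots(d+2k-2)}{(2k-1)!!}\asymp d^k. \tag{5.1}$$
Since $u_{J_k}(x)=|x|^{2k}$ for real $x$ and $\|J_k\|_{\rm op}\le1$, it follows that $\|J_k\|_F^2=\|J_k\|_*=a_k$.

*(i) Upper bound on $\mathcal H$.* Average independent copies of $a_k\zeta^{\otimes p}$. The stated range forces $d\ge2$, and the Poincaré inequality on the sphere gives
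$$\operatorname{Var}u_T(\zeta)\le\frac{p^2\|T\|_{\rm op}^2}{d-1}.$$
By (2.7), the relative error is $\mathcal O((Nd)^{-1/2})$.

*(ii) Upper bound on $\mathcal F$ and exactness.* Choose a prime $q$ between $\max(d,k)$ and $2\max(d,k)$. Let $U_1,\dots,U_k$ be independent Haar orthogonal $q\times q$ matrices with columns indexed by $\mathbb F_q$. Let $v_{l,a}$ consist of the first $d$ entries of column $a$ of $\sqrt q\,U_l$, and put $V_{l,a}:=v_{l,a}\otimes v_{l,a}-I$.

For fixed $l$, the $V_{l,a}$ are exchangeable and sum to zero. For symmetric $M$, the spherical fourth moment formula reads
$$\mathbb E(v_{l,a}^\top Mv_{l,a})^2=\frac q{q+2}\big((\operatorname{Tr}M)^2+2\|M\|_F^2\big).$$
So the covariance operator $\Gamma$ of $V_{l,a}$ has norm at most $2$. The cross-covariances equal $-\Gamma/(q-1)$. The whole family $(V_{l,a})_a$ therefore has a second moment operator of norm at most $2q/(q-1)\le4$.

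For $0\le t\le k$, let $f$ range over the $q^t$ polynomials over $\mathbb F_q$ of degree less than $t$, and set
$$Q:=q^{-t}\sum_f\bigotimes_{l=1}^k\big(I+V_{l,f(l)}\big).$$
This tensor has rank at most $q^t$. For $T\in\mathcal S_p$, expanding the product gives
$$\langle Q-J_k,T\rangle=\sum_{\emptyset\ne S\subset[k]}q^{-t}\sum_f\Big\langle\bigotimes_{l\in S}V_{l,f(l)},\,T^S\Big\rangle.$$
Here $T^S$ is $T$ contracted with $I$ in each pair of modes outside $S$, so $\|T^S\|_F^2\le d^{k-|S|}\|T\|_F^2$.

If $|S|\le t$, the restriction $f|_S$ is equidistributed on $\mathbb F_q^S$, and the term vanishes. In particular, $t=k$ gives an exact formula of rank $\mathcal O(d^k)$.

If $|S|>t$, the map $f\mapsto f|_S$ is injective. The term is then the pairing of $\bigotimes_{l\in S}(V_{l,a})_a$ with a fixed tensor of squared norm $q^{-t}\|T^S\|_F^2$. As in step (ii) of Theorem 4.1, its second moment is at most $4^{|S|}q^{-t}\|T^S\|_F^2$.

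The relative mean square error of $Q$ on $\mathcal F$ is thus $\mathcal O(d^{-2t-1})$. Take $t=j-1$ and average a number of independent copies of order $N/d^{\,j-1}$. The relative mean square error becomes $\mathcal O(1/(Nd^{\,j}))$.

*(iii) Lower bounds.* Let $N\le c_0d^{\,j}$, with $c_0$ so small that $16N'\le a_j$. Let $Z$ be standard Gaussian in $\mathcal S_{2j}$, let $g$ be an independent standard Gaussian, and put $H:=Z+gJ_j/\sqrt{N'}$. We claim that every $\widetilde Q=\sum_{l\le N'}\lambda_lx_l^{\otimes2j}$ satisfies
$$\mathbb E\langle J_j-\widetilde Q,H\rangle^2=\|J_j-\widetilde Q\|_F^2+\frac{(a_j-\langle\widetilde Q,J_j\rangle)^2}{N'}\ge\frac{a_j^2}{16N'}. \tag{5.2}$$
This is clear if $\langle\widetilde Q,J_j\rangle\le a_j/2$. Otherwise, view $\widetilde Q$ as a $d^{\,j}\times d^{\,j}$ matrix. It has rank at most $N'$ and trace $\sum_l\lambda_l|x_l|^{2j}=\langle\widetilde Q,J_j\rangle>a_j/2$. Hence $\|\widetilde Q\|_F\ge a_j/(2\sqrt{N'})$. Since $\|J_j\|_F=\sqrt{a_j}\le a_j/(4\sqrt{N'})$, the triangle inequality proves (5.2).

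Define $T\in\mathcal S_p$ by $u_T(z):=\tau(z^\top z)^{k-j}u_H(z)$. By (5.1),
$$\langle J_k,T\rangle=\tau\,\frac{a_k}{a_j}\langle J_j,H\rangle.$$
For $Q\in\mathcal W$, rescaling the coefficients gives $\langle Q,T\rangle=\tau(a_k/a_j)\langle\widetilde Q,H\rangle$ with $\widetilde Q$ as above. Thus (5.2) yields $\delta\ge\tau a_k/(4\sqrt{N'})$ in Lemma 4.3.

For $\mathcal F$, we have $\|T\|_F\le\tau d^{(k-j)/2}\|H\|_F$ and $\mathbb E\|H\|_F^2\lesssim d^{2j}$. We may therefore take $\tau=cd^{-(k+j)/2}$. Dividing $\delta$ by $\sqrt{a_k}$ gives $e_N(J_k,\mathcal F)\gtrsim(Nd^{\,j})^{-1/2}$.

For $\mathcal H$, take $j=k$. Since $\mathbb E\|H\|_{\rm op}\lesssim\sqrt d$, we may take $\tau=cd^{-1/2}$. Dividing $\delta$ by $a_k$ gives $e_N(J_k,\mathcal H)\gtrsim(Nd)^{-1/2}$. ∎

## 6. Conclusion

Relative to Frobenius norms, an arbitrary differential operator of order $p$ can be estimated to accuracy $\varepsilon$ from $\mathcal O(\varepsilon^{-2+2/p})$ function values in any dimension, and no algorithm improves this for all operators. The gain over plain averaging [10], previously known for matrices, thus persists in every order. Under bounded analyticity alone, the exponent improves in orders two and three and in no higher order.

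The results count evaluations in exact arithmetic at fixed $p$. The constants $b_p$ and $c_p$ grow factorially, and we have not tested the estimator numerically; see [15] for the dependence on the order in rank-one trace estimation. The estimators in Theorem 4.7 require a representation of $A$ as an average of rank-one tensors, and that theorem leaves logarithmic gaps for $p\ge3$.
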